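\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\q}{\mathsf q}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\s}{\sigma}
\newcommand{\z}{\zeta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Extremality and Rigidity of the Continuous Random Energy Model among Transitive Gaussian Spin Glasses}
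\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derrida and Gardner approximated a spin glass by the hierarchical model with the same pair correlations. We prove that this approximation is a rigorous bound for every Gaussian spin glass on a finite set, with uniform reference measure, whose covariance is invariant under a transitive group. Examples are the Edwards--Anderson model on any finite graph and non-convex multi-species Ising models, without external field. At every finite size, the free energy enriched by a Ruelle cascade and all real moments $\E Z^n$, $n>0$, are bounded by the corresponding expressions for the continuous random energy model (CREM). The inequality for the moments changes direction at $n=1$ and at $n=2$.

The bounds are rigid. Consider a sequence of such models with variance $N$, at most $e^{O(N)}$ configurations and converging pair correlations. If the ground state energy attains the CREM value to leading order, then so do the free energy and all positive moments at every temperature, and the configuration space carries an approximately ultrametric hierarchy of partitions. The proofs rest on an exact second-order Hamilton--Jacobi equation on the simplex of probability measures on the configuration space.
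\end{abstract}

\section{Introduction}\label{sec:intro}

The generalized random energy model (GREM) was designed in \cite{D85} as a solvable spin glass in which the correlations between pairs of energies can be prescribed. Derrida and Gardner \cite{DG86} used it as an approximation scheme. Given a spin glass, they computed the distribution of the covariance between the energies of two random configurations, and then solved the tree model with the same distribution. The limiting free energy of the GREM was established in \cite{CCP}, and that of its continuous version, the CREM, in \cite{BK}. These theorems concern the tree alone. They do not relate it to the spin glass that it is meant to imitate.

Alban, Ho and Ko \cite{AHK} recently coupled the CREM to a Ruelle cascade and studied it by the Hamilton--Jacobi method, with a view to models that have no product structure or no convexity. When the covariance function lies below the identity, their formula for the enriched free energy can be written as
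\begin{equation}\label{eq:AHK}
-\log 2+\int_0^1\Big(t+\q(u)-\frac{\log 2}{u^2}\Big)_+\dd u .
\end{equation}
The integrand is $u^{-2}$ times an annealed free energy of two replicas, coupled with strength $u^2(t+\q(u))$. Read in this way, \eqref{eq:AHK} makes sense on any configuration space.

We show that the resulting expression bounds the enriched free energy of every Gaussian model with a transitive symmetry. The bound has no error term, and it needs neither a product structure nor convexity. It belongs to a family of inequalities indexed by a real number of replicas, all of which are saturated by the CREM. We then study the case of equality. If a model reaches the ground state energy of its CREM, then it has the same free energy and the same moments at all temperatures, and its configuration space has an approximate tree structure.

Pair correlations do not determine the free energy, even in the weak correlation regime of \cite{AHK}. An example is given at the end of the paper.

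\subsection{Notation and Definitions}\label{sec:notation}

Let $\Sigma$ be a finite set and $P$ the uniform probability measure on it. A \emph{kernel} is a positive semidefinite matrix indexed by $\Sigma$. A kernel $C$ is \emph{transitive} if it is invariant under a group of permutations that acts transitively on $\Sigma$. In that case $V\coloneqq C(\s,\s)$ does not depend on $\s$. Let $H$ be a centered Gaussian process with covariance $C$, and set
\begin{equation}\label{eq:Z}
Z_t\coloneqq\sum_{\s}P(\s)\exp\big(\sqrt{2t}\,H(\s)-tV\big),\qquad t\ge0 .
\end{equation}
The inverse temperature is $\beta=\sqrt{2t}$, and $\E Z_t=1$.

Every Hamiltonian $H(\s)=\sum_S g_S\prod_{i\in S}\s_i$ on $\{-1,1\}^N$ with independent centered Gaussian couplings $g_S$, of arbitrary variances, has a transitive covariance. This covers the Edwards--Anderson, mixed $p$-spin and multi-species models. The CREM and stationary Gaussian fields on finite groups are further examples.

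Let $D$ be a second kernel, invariant under the same group as $C$. The \emph{pair function} is
\begin{equation}\label{eq:Lambda}
\Lambda(a,b)\coloneqq\log\sum_{\tau}P(\tau)\,e^{aC(\s,\tau)+bD(\s,\tau)},\qquad \Lambda(\lambda)\coloneqq\Lambda(\lambda,0).
\end{equation}
It does not depend on $\s$, and $\Lambda(2t)=\log\E Z_t^2$. The function $\lambda\mapsto\Lambda(\lambda)$ is convex, and
\begin{equation}\label{eq:Lambdabounds}
(\lambda V-\log|\Sigma|)_+\le\Lambda(\lambda)\le\lambda V,\qquad\lambda\ge0 .
\end{equation}

The enrichment is defined as in \cite{AHK}, with $D$ in place of the tree overlap. Let $\q=\sum_{k=0}^Mq_k\one_{[\z_k,\z_{k+1})}$ be a step function with
\begin{equation}\label{eq:step}
0=\z_0<\z_1<\dots<\z_{M+1}=1,\qquad 0\le q_0\le\dots\le q_M .
\end{equation}
Let $(v_\alpha)_{\alpha\in\N^M}$ be the Ruelle cascade with parameters $\z_1,\dots,\z_M$. Let $H_\q$ be a centered Gaussian process on $\Sigma\times\N^M$ with covariance $D(\s,\tau)\,q_{\alpha\wedge\alpha'}$, where $\alpha\wedge\alpha'$ is the length of the common prefix. With $H$, $H_\q$ and $(v_\alpha)$ independent, the \emph{enriched free energy} is
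\[
F(t,\q)\coloneqq-\E\log\sum_{\alpha,\s}v_\alpha P(\s)\exp\Big(\sqrt{2t}\,H(\s)-tV+\sqrt2\,H_\q(\s,\alpha)-q_MD(\s,\s)\Big).
\]
Because of the minus sign, a lower bound on $F$ is an upper bound on the expected logarithm of the partition function.

\begin{theorem}\label{thm:main}
Let $C$ and $D$ be kernels on a finite set that are invariant under the same transitive group. For all $t\ge0$ and all step functions $\q$ as in \eqref{eq:step},
\begin{equation}\label{eq:main}
F(t,\q)\ \ge\ \int_0^1\Lambda\big(tu^2,\q(u)u^2\big)\frac{\mathrm du}{u^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:ground}
\E\max_\s H(\s)\ \le\ \int_0^\infty\Big(\frac V2-\frac{\Lambda(u^2/2)}{u^2}\Big)\dd u .
\end{equation}
\end{theorem}

For asymptotic statements we consider transitive kernels $C_N$ on sets $\Sigma_N$ such that
\begin{equation}\label{eq:seq}
C_N(\s,\s)=N,\qquad\log|\Sigma_N|=O(N),\qquad N^{-1}\Lambda(\lambda)\to\ell(\lambda)\quad\text{for all }\lambda\ge0 .
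\end{equation}
The convergence always holds along a subsequence. We usually omit the index $N$.

\begin{remark}[The right-hand side is the CREM]\label{rem:crem}
The CREM with covariance function $A$ has $C(\s,\tau)=NA(\frac{\s\wedge\tau}N)$ on $\{-1,1\}^N$. With $D(\s,\tau)=\s\wedge\tau$,
\[
N^{-1}\Lambda(a,b)\to\sup_{x\in[0,1]}\{aA(x)+(b-\log2)x\}.
\]
Let $\hat A$ be the concave hull of $A$. Then $\ell(\lambda)=\int_0^1(\lambda\hat A'(x)-\log2)_+\dd x$, and therefore
\[
\int_0^1\ell(tu^2)\frac{\mathrm du}{u^2}=\int_0^1\Big(\sqrt{t\hat A'(x)}-\sqrt{\log2}\Big)_+^2\dd x .
\]
This is the formula of Bovier and Kurkova \cite{BK} for $\lim N^{-1}F(t,0)$. If $A(x)\le x$, the right-hand side of \eqref{eq:main}, divided by $N$, tends to \eqref{eq:AHK} plus $\log 2$; the constant comes from normalizing $P$. So \eqref{eq:main} is asymptotically an equality for every CREM at $\q=0$, and for every $\q$ under the hypotheses of \cite{AHK}.

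Conversely, suppose that \eqref{eq:seq} holds with $|\Sigma_N|\le2^N$. By \eqref{eq:Lambdabounds} and Legendre duality, $\ell$ is the limiting pair function of the CREM with $A(x)=\inf_{\lambda>0}(\ell(\lambda)+x\log2)/\lambda$. A positive value of $A(0)$ stands for a Gaussian variable common to all configurations. This is the Derrida--Gardner approximation of the model.
\end{remark}

\begin{remark}[Two consequences]
Let $Z_{\rm EA}$ be the partition function of the Edwards--Anderson model with standard Gaussian couplings on a graph with $N$ vertices and $m$ edges. Let $Z_{\rm F}$ be that of the Ising ferromagnet on the same graph. Theorem~\ref{thm:main} gives
\[
\E\log Z_{\rm EA}(\beta)\le N\log2+\frac{\beta^2m}2-\int_0^1\log\Big(2^{-N}Z_{\rm F}\big(\beta^2u^2/2\big)\Big)\frac{\mathrm du}{u^2}.
\]
The theorem also gives a converse to the second moment method. Under \eqref{eq:seq}, $\E Z_t^2=e^{o(N)}$ exactly when $\beta\le\beta_2\coloneqq\sup\{\beta:\ell(\beta^2)=0\}$. By \eqref{eq:main}, the quenched and annealed free energies differ as soon as $\beta>\sqrt2\,\beta_2$. The random energy model (REM) shows that the factor $\sqrt2$ cannot be lowered.
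\end{remark}

Our second result concerns an arbitrary real number of replicas. Define
\[
\Gamma(n,t)\coloneqq\frac1n\log\E Z_t^n\quad(n>0),\qquad\Gamma(0,t)\coloneqq\E\log Z_t ,
\]
and
\begin{equation}\label{eq:Gammastar}
\Gamma^*_\Lambda(n,t)\coloneqq
\begin{dcases}
-\int_n^1\Lambda(tu^2)\frac{\mathrm du}{u^2},&0\le n\le1,\\
\frac{n-1}{n}\,\Lambda(nt),&n\ge1 .
\end{dcases}
\end{equation}

\begin{theorem}\label{thm:moments}
Let $C$ be a transitive kernel on a finite set, and let $t\ge0$. Then
\[
\Gamma(n,t)\le\Gamma^*_\Lambda(n,t)\quad\text{for }n\in[0,1]\cup[2,\infty),\qquad
\Gamma(n,t)\ge\Gamma^*_\Lambda(n,t)\quad\text{for }n\in[1,2].
\]
\end{theorem}

The third result describes the models that attain these bounds. We write $\Gamma_\ell^*$ for \eqref{eq:Gammastar} with $\ell$ in place of $\Lambda$, and $\cB(\s)$ for the cell of a partition $\cB$ that contains $\s$.

\begin{theorem}\label{thm:rigidity}
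Consider a sequence of transitive kernels that satisfies \eqref{eq:seq}. The following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] $N^{-1}\E\max_\s H(\s)\to\int_0^\infty\big(\frac12-u^{-2}\ell(u^2/2)\big)\dd u$.
\item[\rm(b)] $N^{-1}\E\log Z_t\to\Gamma_\ell^*(0,t)$ for all $t>0$.
\item[\rm(c)] $N^{-1}\E[Z_t\log Z_t]\to\ell(t)$ for all $t>0$.
\item[\rm(d)] $N^{-1}\Gamma(n,t)\to\Gamma^*_\ell(n,t)$ for all $n\ge0$ and $t>0$.
\end{enumerate}
Suppose that they hold, and let $0<\lambda_1<\dots<\lambda_k$ be points at which $\ell$ is differentiable. Then there are deterministic partitions $\cB_1,\dots,\cB_k$ of $\Sigma_N$, each refining the previous one, with the following property. If $\s$ is uniform on $\Sigma_N$ and $\tau$ is uniform on $\cB_j(\s)$, then in probability
\begin{equation}\label{eq:tree}
\frac{C(\s,\tau)}N\to\ell'(\lambda_j),\qquad-\frac1N\log P\big(\cB_j(\s)\big)\to\lambda_j\ell'(\lambda_j)-\ell(\lambda_j).
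\end{equation}
\end{theorem}

\begin{remark}
By Chernoff's bound, the ball $\{\tau:C(\s,\tau)\ge N\ell'(\lambda_j)-o(N)\}$ has measure at most $\exp(-N[\lambda_j\ell'(\lambda_j)-\ell(\lambda_j)]+o(N))$. So \eqref{eq:tree} says that most of the cell of $\s$ lies in such a ball, and that the cell has the same volume as the ball on the exponential scale. This is the sense in which the space is approximately ultrametric: its balls behave like the cells of nested partitions.
\end{remark}

\begin{remark}
Every CREM satisfies (b), by Remark~\ref{rem:crem}, and hence (d). Thus $\Gamma^*$ gives the moments of the CREM, and Theorem~\ref{thm:moments} is asymptotically sharp for every $n$.
\end{remark}

\subsection{Previous Works}\label{sec:previous}

The pair correlations of the Sherrington--Kirkpatrick, $p$-spin and lattice models were computed in \cite{DG86}, where the matched GREM was expressed through the pure ferromagnet. We know of no earlier proof that this procedure gives a bound. The comparison inequalities of Slepian and Kahane, which are used in \cite{BK,AHK}, require two covariances to be ordered entry by entry. Here only the distributions of the entries are matched.

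Up to universal constants, the expected maximum of a Gaussian process is described by the theorems of Fernique \cite{Fer} and Talagrand \cite{Tal}. The closest recent work is information-theoretic. Liu \cite{Liu1,Liu2} proved two-sided bounds, also at positive temperature, by an integral of the entropic cost of coupling a measure with itself. Up to scaling, this cost is our function $J_2$, so \eqref{eq:main} at $\q=0$ was known up to constant factors. Zadik \cite{Zad} bounded the expected maximum from below by the integrated minimum mean-square error of a Gaussian channel; see also \cite{PZ}. The preprints \cite{IE,IM} compare the Gaussian width and entropic optimal transport with this integrated error, with explicit constants. After an integration by parts, the case $M=0$, $\z_0\downarrow0$ of our Proposition~\ref{prop:cascade} is a bound of that kind, and we claim no priority for that case. Our contribution is the exact comparison with the CREM, for cascades and for real moments, and the analysis of equality.

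For integer $n\ge3$, Theorem~\ref{thm:moments} follows from H\"older's inequality applied to the $n$ stars of the complete graph on the replicas. That argument says nothing about other values of $n$. The function $J_n$ used below is the Augustin--Csisz\'ar information of order $1/n$ of a Gaussian channel \cite{Csi}. Its monotonicity is similar in spirit to Samorodnitsky's inequality on the hypercube \cite{Sam}.

When $\ell(\lambda)=(\lambda-\log2)_+$ and $|\Sigma_N|=2^N$, statement (a) says that the field is extremal in the sense of \cite{Cha,CDD}, and (c) is the all-or-nothing property of \cite{NWZ}. Theorem~\ref{thm:rigidity} allows any number of scales. Bolthausen and Kistler \cite{BoK} found a GREM free energy in a particular class of nonhierarchical models. The hierarchy in \eqref{eq:tree} is different from the one in Panchenko's theorem \cite{Pan}: it is a deterministic property of the covariance, and it does not involve the Gibbs measure.

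The Hamilton--Jacobi approach to spin glasses is due to Mourrat \cite{Mou,DM}, and it has now reached non-convex models with product reference measures \cite{CIM,CHI}. There the equation is of first order, its variable is the path $\q$, and it holds in the limit. Our equation is the Legendre transform of the Parisi PDE on $\R^\Sigma$. It is of second order and holds at finite size.

\subsection{Outline of the Paper}\label{sec:outline}

We attach a separate external field $b_\s$ to each configuration and take the Legendre transform of the free energy in $b$. This gives a concave function $\Psi$ of a probability measure $\mu$ on $\Sigma$. Write $C(\s,\tau)=x_\s\cdot x_\tau$, and let $B_\Psi$ be minus the Hessian of $\Psi$, viewed as an operator on the mean-zero functions in $L^2(\mu)$. In Section~\ref{sec:properties} we show that adding a Gaussian field with covariance $rC$ at replica number $\z$ makes $\Psi$ evolve by
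\begin{equation}\label{eq:HJ}\tag{HJ$_\z$}
\partial_r\Psi=\tfrac12\big\langle\hat x,(B_\Psi^{-1}-\z)\hat x\big\rangle_\mu,\qquad\hat x=x-\mu(x).
\end{equation}
This equation has a comparison principle, and we prove our inequalities by exhibiting supersolutions. The first supersolution, in Section~\ref{sec:mono}, gives the following result.

\begin{theorem}\label{thm:mono}
Let $C$ be a transitive kernel on a finite set, and let $\lambda\ge0$. Define
\[
\Lambda_1(\lambda)\coloneqq\E[Z_\lambda\log Z_\lambda],\qquad\Lambda_n(\lambda)\coloneqq\frac1{n-1}\log\E Z_{\lambda/n}^n\quad(n>1),
\]
so that $\Lambda_2=\Lambda$. Then $n\mapsto\Lambda_n(\lambda)$ is non-increasing on $[1,\infty)$.
\end{theorem}

The second supersolution is modelled on \eqref{eq:AHK}. It gives \eqref{eq:main} with $\Lambda_1$ in place of $\Lambda$, and Theorems~\ref{thm:main} and~\ref{thm:moments} follow in Section~\ref{sec:main}. Theorem~\ref{thm:rigidity} is proved in Section~\ref{sec:rigidity}. If $\Lambda_1$ and $\Lambda_2$ nearly agree, then a certain Markov operator is nearly a projection, and this yields the partitions. Section~\ref{sec:outlook} contains the example announced above and some open questions.

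\section{Properties of the Free Energy}\label{sec:properties}

In this section, kernels are not assumed to be transitive unless we say so. Given a kernel $C$, we choose vectors $x_\s\in\R^d$ with $x_\s\cdot x_\tau=C(\s,\tau)$, and we realize $H(\s)=g\cdot x_\s$ with a standard Gaussian vector $g$. We write $\Ent$, $\KL$ and $\cI$ for Shannon entropy, relative entropy and mutual information.

\subsection{Recursive Formula}

Let $L(b)\coloneqq\log\sum_\s e^{b_\s}$ for $b\in\R^\Sigma$. For $\z>0$ and a Lipschitz function $G\colon\R^\Sigma\to\R$, define
\begin{equation}\label{eq:T}
T_{\z,C}\,G(b)\coloneqq\frac1\z\log\E\exp\Big[\z\,G\Big(\big(b_\s+g\cdot x_\s-\tfrac\z2|x_\s|^2\big)_{\s\in\Sigma}\Big)\Big].
\end{equation}
We call $G$ \emph{admissible} if it is obtained from $L$ by finitely many operations of this form.

\begin{lemma}\label{lem:admissible}
An admissible function $G$ has the following properties.
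\begin{enumerate}
\item[\rm(i)] It is smooth and non-decreasing, and its derivatives of every positive order are bounded.
\item[\rm(ii)] $G(b+c\one)=G(b)+c$ for $c\in\R$, and $G(b)\ge\max_\s b_\s$.
\item[\rm(iii)] $\nabla^2G(b)[h,h]>0$ for every non-constant $h\in\R^\Sigma$.
\item[\rm(iv)] Let $\Sigma'\subset\Sigma$ be non-empty. As $b_\s\to-\infty$ for all $\s\notin\Sigma'$, $G$ decreases to the admissible function built from the restrictions of the kernels to $\Sigma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
All four statements hold for $L$. We check that they are preserved by $T=T_{\z,C}$. Let $\tilde\E$ be the expectation tilted by the exponential in \eqref{eq:T}. Then
\begin{equation}\label{eq:derivT}
\nabla TG=\tilde\E\nabla G,\qquad\nabla^2TG[h,h]=\tilde\E\,\nabla^2G[h,h]+\z\,\widetilde{\Var}(\nabla G\cdot h),
\end{equation}
and higher derivatives of $TG$ are polynomials in tilted moments of the derivatives of $G$. This gives (i) and (iii). The operator $T$ is monotone and commutes with the addition of constants. It also fixes each function $b\mapsto b_\s$, which gives (ii). Statement (iv) follows by dominated convergence.
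\end{proof}

We use the standard formula for averages over a cascade \cite[Theorem~5.25]{DM}. Attach independent Gaussian vectors $\omega$ to the vertices of the cascade tree, identically distributed within each level. Let $X_M$ be a Lipschitz function of one vector from each of the levels $0,\dots,M$. Put $X_{k-1}=\z_k^{-1}\log\E_k\,e^{\z_kX_k}$, where $\E_k$ integrates the vector of level $k$. Then
\[
\E\log\sum_\alpha v_\alpha\exp X_M(\omega_\varnothing,\omega_{\alpha|_1},\dots,\omega_\alpha)=\E X_0 .
\]
In the setting of Theorem~\ref{thm:main}, the fields at the successive levels have covariances
\begin{equation}\label{eq:levels}
C_0=2tC+2q_0D,\qquad C_k=2(q_k-q_{k-1})D\quad(1\le k\le M).
\end{equation}
Let $V_k$ be the constant diagonal entry of $C_k$, and let $H_0$ be a centered Gaussian process with covariance $C_0$. With $G_1=T_{\z_1,C_1}\cdots T_{\z_M,C_M}L$, the formula reads
\begin{equation}\label{eq:recursion}
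-F(t,\q)=\E\,G_1(H_0)-\log|\Sigma|-\frac{V_0}2-\frac12\sum_{k=1}^M(1-\z_k)V_k .
\end{equation}

\subsection{The Equation on the Simplex}

Let $\cP$ be the closed simplex of probability measures on $\Sigma$. An \emph{open face} of $\cP$ is the set of measures with a given support. For $\mu\in\cP$, let $L_0^2(\mu)$ be the space of functions on the support of $\mu$ with $\mu(h)=0$, with inner product $\langle h,k\rangle_\mu=\mu(hk)$. If $\Psi$ is twice differentiable on the open face of $\mu$, we define a symmetric operator $B_\Psi$ on $L_0^2(\mu)$ by
\[
\langle h,B_\Psi h\rangle_\mu=-\frac{\mathrm d^2}{\mathrm d\eps^2}\Big|_{\eps=0}\Psi\big((1+\eps h)\mu\big).
\]
For example, $B_{\Ent}=1$. The coordinates $\hat x^1,\dots,\hat x^d$ of $\hat x=x-\mu(x)$ belong to $L^2_0(\mu)$. For an operator $S$ we abbreviate
\[
[S]_\mu\coloneqq\langle\hat x,S\hat x\rangle_\mu=\sum_{i=1}^d\langle\hat x^i,S\hat x^i\rangle_\mu .
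\]
A function on $[0,\infty)\times\cP$ is \emph{regular} if it is continuous and, for $r>0$, it is $C^1$ in $r$ and $C^2$ in $\mu$ on each open face. The \emph{dual} of an admissible function $G$ is
\[
\Psi(\mu)\coloneqq\inf_{b\in\R^\Sigma}\{G(b)-\mu\cdot b\}.
\]
The dual of $L$ is $\Ent$. If all kernels used to build $G$ are invariant under one transitive group, then $\nabla G(0)=P$. By convexity, we then have
\begin{equation}\label{eq:dualP}
\Psi(P)=G(0).
\end{equation}

\begin{proposition}\label{prop:HJ}
Let $G$ be admissible, let $\z>0$, and let $\Psi(r,\cdot)$ be the dual of $G_r\coloneqq T_{\z,rC}G$. Then $\Psi$ is regular, $B_\Psi$ is positive definite, and \eqref{eq:HJ} holds on every open face. If $\mu$ has full support, then $\mu=\nabla G_r(b)$ for some $b$, and
\begin{equation}\label{eq:inverse}
\langle h,B_\Psi^{-1}h\rangle_\mu=\nabla^2G_r(b)[h,h],\qquad h\in L^2_0(\mu).
\end{equation}
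\end{proposition}

\begin{proof}
The function $w=e^{\z G_r}$ solves
\[
\partial_rw=\frac12\sum_{\s,\tau}C(\s,\tau)\,\partial_\s\partial_\tau w-\frac\z2\sum_\s C(\s,\s)\,\partial_\s w .
\]
By Lemma~\ref{lem:admissible}, $\mu=\nabla G_r(b)$ is a probability measure. Hence
\begin{equation}\label{eq:Parisi}
\partial_rG_r=\frac12\sum_i\nabla^2G_r[x^i,x^i]+\frac\z2|\mu(x)|^2-\frac\z2\mu(|x|^2)=\frac12\sum_i\nabla^2G_r[\hat x^i,\hat x^i]-\frac\z2[1]_\mu .
\end{equation}
By \eqref{eq:derivT}, the right-hand side is bounded uniformly in $r$ and $b$. So $\Psi$ is Lipschitz in $r$, uniformly in $\mu$. The function $\Psi(r,\cdot)$ is concave and upper semicontinuous, and $0\le\Psi(r,\cdot)\le G_r(0)$. Since $\cP$ is a polytope, $\Psi(r,\cdot)$ is continuous \cite[Theorem~10.2]{Roc}.

By Lemma~\ref{lem:admissible}(iv), the restriction of $\Psi$ to a face is the function associated with the restricted kernels. It therefore suffices to consider $\mu$ of full support. By (ii) and (iii), the function $G_r(b)-\mu\cdot b$ is coercive and has a positive definite Hessian on $\R^\Sigma/\R\one$. It has a unique minimizer $b$ in this space, characterized by $\nabla G_r(b)=\mu$. The minimizer is smooth in $(r,\mu)$ by the implicit function theorem. Consequently $\partial_r\Psi=\partial_rG_r(b)$, and the gradient of $\Psi$ along the simplex is $-b$.

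Let $S$ be the operator on $L_0^2(\mu)$ with quadratic form $\nabla^2G_r(b)$. Moving $b$ in a direction $k\in L_0^2(\mu)$ moves $\mu$ in the direction $(Sk)\mu$. Thus moving $\mu$ in the direction $h\mu$ moves $b$ in the direction $S^{-1}h$, and $B_\Psi=S^{-1}$. This is \eqref{eq:inverse}, and \eqref{eq:Parisi} becomes \eqref{eq:HJ}.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $\Psi$ be as in Proposition~\ref{prop:HJ}. Let $\bar\Psi$ be regular, with $B_{\bar\Psi}$ positive definite and
\[
\partial_r\bar\Psi\ge\tfrac12\big[B_{\bar\Psi}^{-1}-\z\big]_\mu\qquad\text{for all }r>0,\ \mu\in\cP .
\]
If $\Psi(0,\cdot)\le\bar\Psi(0,\cdot)$, then $\Psi\le\bar\Psi$.
\end{lemma}

\begin{proof}
Fix $\eps,r_0>0$, and let $(r,\mu)$ maximize $\Psi-\bar\Psi-\eps r$ on $[0,r_0]\times\cP$. Suppose that $r>0$. Then $\partial_r\Psi\ge\partial_r\bar\Psi+\eps$ at this point. Since $\mu$ is a maximum within its own open face, we also have $B_\Psi\succeq B_{\bar\Psi}$, and so $B_\Psi^{-1}\preceq B_{\bar\Psi}^{-1}$. This gives $\partial_r\Psi\le\partial_r\bar\Psi$, a contradiction. Hence $r=0$ and the maximum is at most zero. Let $\eps\downarrow0$.
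\end{proof}

\subsection{Derivatives of the Information Functions}

Let $\s$ have law $\mu$, and let $Y=x_\s+g$ with $g$ independent of $\s$. Define
\[
I(C,\mu)\coloneqq\cI(\s;Y),\qquad\langle h,K(C,\mu)h\rangle_\mu\coloneqq\E\big[\E[h(\s)\mid Y]^2\big],\quad h\in L_0^2(\mu).
\]
Both objects depend on the vectors $x_\s$ only through $C$, and $I$ is continuous. Adding a kernel $C'$ to $C$ amounts to making a further independent observation of $\s$. Hence
\begin{equation}\label{eq:Kmono}
0\preceq K(C,\mu)\preceq K(C+C',\mu)\preceq1 .
\end{equation}
We shall use the identities
\begin{equation}\label{eq:IMMSE}
B_{I(C,\cdot)}=K(C,\mu),\qquad\partial_rI(rC+C',\mu)=\tfrac12\big[1-K(rC+C',\mu)\big]_\mu ,
\end{equation}
where the bracket is formed with the vectors of $C$. For the first identity, note that $I(C,\mu)$ differs by a constant from $-\int p\log p$, where $p$ is the density of $Y$. Replacing $\mu$ by $(1+\eps h)\mu$ multiplies $p$ by $1+\eps\E[h(\s)\mid Y]$, and we differentiate twice. The second identity is the I--MMSE formula \cite{GSV}, applied conditionally on the observation with kernel $C'$. That formula states that the derivative of $\cI(\s;\sqrt r\,x_\s+g)$ in $r$ is half the mean-square error of the posterior mean of $x_\s$.

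Now fix $C$. For $n>1$, let $\Psi_n(r,\cdot)$ be the dual of $T_{n,rC}L$. Define the regular functions
\begin{equation}\label{eq:Jn}
J_1(s,\mu)\coloneqq I(sC,\mu),\qquad J_n(s,\mu)\coloneqq\frac n{n-1}\big(\Ent(\mu)-\Psi_n(s/n,\mu)\big).
\end{equation}
They vanish at $s=0$.

\begin{lemma}\label{lem:Jn}
For all $n\ge1$, $s>0$ and $\mu\in\cP$, there is an operator $0\preceq K\preceq1$ on $L_0^2(\mu)$ such that, at the point $(s,\mu)$,
\begin{equation}\label{eq:Jderiv}
\partial_sJ_n=\tfrac12[1-K]_\mu,\qquad B_{J_n}=\frac{nK}{1+(n-1)K}.
\end{equation}
For $n=2$, there is an exchangeable pair $(\s,\s')$ with marginals $\mu$ such that $Kh(\s')=\E[h(\s)\mid\s']$ and
\begin{equation}\label{eq:J2}
J_2(s,\mu)=\cI(\s;\s')+\tfrac s2[1-K]_\mu .
\end{equation}
\end{lemma}

\begin{proof}
For $n=1$ this is \eqref{eq:IMMSE}. Let $n>1$. We may assume that $\mu$ has full support. Put $G=T_{n,sC/n}L$ and choose $b$ with $\nabla G(b)=\mu$. Let $\nu$ be the random probability measure proportional to $\exp(b_\s+\sqrt{s/n}\,g\cdot x_\s-\frac s2|x_\s|^2)$. By \eqref{eq:derivT}, $\tilde\E\nu=\mu$, and for $h\in L^2_0(\mu)$,
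\[
\nabla^2G(b)[h,h]=\tilde\E\big[\nu(h^2)-\nu(h)^2\big]+n\,\tilde\E\big[\nu(h)^2\big].
\]
Define $K$ by $\langle h,Kh\rangle_\mu=\tilde\E[\nu(h)^2]$. Then $0\preceq K\preceq1$ by Jensen's inequality, and \eqref{eq:inverse} gives $B_{\Psi_n}^{-1}=1+(n-1)K$. By Proposition~\ref{prop:HJ}, $\partial_r\Psi_n=-\frac{n-1}2[1-K]_\mu$. Substituting in \eqref{eq:Jn} proves \eqref{eq:Jderiv}.

For $n=2$, let $(\s,\s')$ have the law
\[
p(\s,\s')=\tilde\E\big[\nu(\s)\nu(\s')\big]=\exp\Big(b_\s+b_{\s'}-2G(b)-\frac s4|x_\s-x_{\s'}|^2\Big).
\]
Its marginals are $\mu$, and $K$ is its conditional expectation operator. We have $\cI(\s;\s')=2\Ent(\mu)+\E\log p(\s,\s')=J_2(s,\mu)-\frac s4\E|x_\s-x_{\s'}|^2$. Since $\E|x_\s-x_{\s'}|^2=2[1-K]_\mu$, this is \eqref{eq:J2}.
\end{proof}

If $C$ is transitive, we write $J_n(s)=J_n(s,P)$. Then
\begin{equation}\label{eq:JLambda}
J_n(s)=\frac s2V-\Lambda_n(s/2),\qquad n\ge1 .
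\end{equation}
For $n>1$, this follows from \eqref{eq:dualP}, which gives
\begin{equation}\label{eq:JnP}
J_n(s)=-\frac1{n-1}\log\E\Big[\Big(\sum_\s P(\s)\,e^{\sqrt{s/n}\,g\cdot x_\s-\frac s2|x_\s|^2}\Big)^n\Big].
\end{equation}
For $n=1$, regard $Z_t$ as a function of $g$. The law of $\sqrt s\,x_\s+g$ has density $Z_{s/2}$ with respect to the standard Gaussian measure, so its relative entropy is $\Lambda_1(s/2)$. Conditionally on $\s$, the relative entropy is $sV/2$. The mutual information is the difference of the two.

\section{Proof of Theorem~\ref{thm:mono}}\label{sec:mono}

By \eqref{eq:JLambda}, Theorem~\ref{thm:mono} is the case $\mu=P$ of the following proposition.

\begin{proposition}\label{prop:mono}
For every kernel $C$, every $s\ge0$ and every $\mu\in\cP$, the function $n\mapsto J_n(s,\mu)$ is non-decreasing on $[1,\infty)$.
\end{proposition}

\begin{proof}
Let $1\le n<m$, and set
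\[
\bar\Psi(r,\mu)\coloneqq\Ent(\mu)-\frac{m-1}m\,J_n(mr,\mu).
\]
Let $K$ be the operator that Lemma~\ref{lem:Jn} associates with $J_n$ at $(mr,\mu)$. Then
\[
\partial_r\bar\Psi=-\frac{m-1}2[1-K]_\mu,\qquad B_{\bar\Psi}=\frac{m-(m-n)K}{m\,(1+(n-1)K)}\succ0 .
\]
All these operators are functions of $K$, whose spectrum lies in $[0,1]$. Therefore
\[
B_{\bar\Psi}^{-1}-m=-(m-1)(1-K)\,\frac m{m-(m-n)K}\preceq-(m-1)(1-K).
\]
So $\bar\Psi$ satisfies the differential inequality in Lemma~\ref{lem:comparison} with $\z=m$. Since $\bar\Psi(0,\cdot)=\Ent=\Psi_m(0,\cdot)$, we obtain $\Psi_m\le\bar\Psi$. By \eqref{eq:Jn}, this means that $J_m\ge J_n$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:moments}}\label{sec:main}

The weight $u^{-2}$ enters through the following form of the operator Jensen inequality.

\begin{lemma}\label{lem:operator}
Let $0<\z<1$. Let $(K_u)_{u\in[\z,1]}$ be a non-decreasing family of symmetric operators on a Euclidean space, with $0\preceq K_u\preceq1$. Then
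\[
\z+\int_\z^1(1-K_u)\dd u\ \succeq\ \Big(1+\int_\z^1K_u\frac{\mathrm du}{u^2}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Write the claim as $S\succeq B^{-1}$. By monotonicity, there is a measure $\Pi$ on $[\z,1]$, with values in the positive semidefinite operators and total mass $1$, such that $\Pi([\z,u])=K_u$ for almost every $u$. By Fubini's theorem, $S=\int u\,\Pi(\mathrm du)$ and $B=\int u^{-1}\,\Pi(\mathrm du)$. For any vectors $h$ and $k$,
\[
0\le\int u^{-1}\big\langle uh-k,\Pi(\mathrm du)(uh-k)\big\rangle=\langle h,Sh\rangle-2\langle h,k\rangle+\langle k,Bk\rangle .
\]
Take $k=B^{-1}h$.
\end{proof}

\begin{proposition}\label{prop:cascade}
Let $C_0,\dots,C_M$ be kernels, and let $0<\z_0<\dots<\z_M<1$. Put $C(u)=\sum_{k:\,\z_k\le u}C_k$. The dual $\Psi$ of $T_{\z_0,C_0}\cdots T_{\z_M,C_M}L$ satisfies
\[
\Psi(\mu)\le\Ent(\mu)+\int_{\z_0}^1I\big(u^2C(u),\mu\big)\frac{\mathrm du}{u^2},\qquad\mu\in\cP .
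\]
\end{proposition}

\begin{proof}
We use induction on the number of kernels. With no kernel, both sides equal $\Ent(\mu)$. For the induction step, let $G=T_{\z_1,C_1}\cdots T_{\z_M,C_M}L$ and $C'(u)=\sum_{k\ge1:\,\z_k\le u}C_k$. Let $\Psi(r,\cdot)$ be the dual of $T_{\z_0,rC_0}G$, and set
\[
\bar\Psi(r,\mu)\coloneqq\Ent(\mu)+\int_{\z_0}^1I\big(u^2(rC_0+C'(u)),\mu\big)\frac{\mathrm du}{u^2}.
\]
The induction hypothesis says that $\Psi(0,\cdot)\le\bar\Psi(0,\cdot)$.

Let $K_u=K(u^2(rC_0+C'(u)),\mu)$. This family is non-decreasing in $u$ by \eqref{eq:Kmono}. Since $\z_0>0$, we may differentiate under the integral. So $\bar\Psi$ is regular, and \eqref{eq:IMMSE} gives
\[
\partial_r\bar\Psi=\frac12\Big[\int_{\z_0}^1(1-K_u)\dd u\Big]_\mu,\qquad B_{\bar\Psi}=1+\int_{\z_0}^1K_u\frac{\mathrm du}{u^2},
\]
where the bracket is formed with the vectors of $C_0$. By Lemma~\ref{lem:operator}, $\partial_r\bar\Psi\ge\frac12[B_{\bar\Psi}^{-1}-\z_0]_\mu$. Lemma~\ref{lem:comparison} at $r=1$ completes the step.
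\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the kernels \eqref{eq:levels}, and replace $\z_0=0$ by some $\eps\in(0,\z_1)$. For $u\in[\eps,1)$ we have $C(u)=2(tC+\q(u)D)$. Let $V(u)$ be the diagonal entry of this kernel. Jensen's inequality gives $\E G_1(H_0)\le T_{\eps,C_0}G_1(0)+\frac\eps2V_0$. We insert this in \eqref{eq:recursion}, and then use \eqref{eq:dualP} and Proposition~\ref{prop:cascade}. This yields
\begin{align}
-F(t,\q)&\le T_{\eps,C_0}G_1(0)-\log|\Sigma|-\frac12\int_\eps^1V(u)\dd u\notag\\
&\le-\int_\eps^1\Big(\frac{u^2}2V(u)-I\big(u^2C(u),P\big)\Big)\frac{\mathrm du}{u^2}.\label{eq:viaI}
\end{align}
By \eqref{eq:JLambda}, the expression in parentheses is $\Lambda_1(u^2)$ for the transitive kernel $tC+\q(u)D$. By Theorem~\ref{thm:mono}, it is at least $\Lambda(tu^2,\q(u)u^2)\ge0$. Letting $\eps\downarrow0$ proves \eqref{eq:main}.

For $\q=0$ and $t=\beta^2/2$, letting $\eps\downarrow0$ in \eqref{eq:viaI} gives
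\[
\frac1\beta\,\E\log\sum_\s P(\s)e^{\beta H(\s)}\le\int_0^\beta J_1(u^2)\frac{\mathrm du}{u^2}.
\]
We let $\beta\to\infty$ and use Proposition~\ref{prop:mono} to get
\begin{equation}\label{eq:groundJ}
\E\max_\s H(\s)\le\int_0^\infty J_1(u^2)\frac{\mathrm du}{u^2}\le\int_0^\infty J_2(u^2)\frac{\mathrm du}{u^2}.
\end{equation}
By \eqref{eq:JLambda}, the last integral is the right-hand side of \eqref{eq:ground}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
We have $\Gamma(0,t)=-F(t,0)$. For $0<n<1$, \eqref{eq:recursion} with $D=C$ shows that $\Gamma(n,t)=-F(0,t\one_{[n,1)})$. So the range $n<1$ follows from Theorem~\ref{thm:main}. For $n\ge1$ we have $\Gamma(n,t)=\frac{n-1}n\Lambda_n(nt)$, and Theorem~\ref{thm:mono} compares $\Lambda_n$ with $\Lambda_2=\Lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigidity}}\label{sec:rigidity}

Throughout this section, $C$ is transitive and $\s$ has law $P$. Let $W$ be a standard Brownian motion in $\R^d$, independent of $\s$, and set $Y_r=rx_\s+W_r$. The posterior law $\mu_r$ of $\s$ given the path up to time $r$ depends only on $Y_r$, and $\cI(\s;Y_r)=J_1(r)$.

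We identify a partition $\cA$ of $\Sigma$ with the random variable $\cA(\s)$. We write
\[
m_\cA\coloneqq\E[x_\s\mid\cA],\qquad v(\cA)\coloneqq\E|x_\s-m_\cA|^2 .
\]

\subsection{Construction of a Partition}

The next proposition is a stability statement for the inequality $J_1\le J_2$.

\begin{proposition}\label{prop:stability}
Let $s>0$ and $\delta\in(0,1)$. Set
\[
\Delta\coloneqq\frac{\delta sV}2+\frac2\delta\big(J_2(s)-J_1(s)\big).
\]
Then $J_n(s)\le J_2(s)+\Delta$ for all $n\ge1$. Moreover, there is a partition $\cA$ of $\Sigma$ with
\[
\Ent(\cA)+\frac s2v(\cA)\le J_2(s)+\Delta+2+\log(2sV+1).
\]
\end{proposition}

\begin{proof}
Define
\[
R\coloneqq\min_{|y|^2\le V}\Big\{-\log\sum_\tau P(\tau)e^{-\frac s2|x_\tau-y|^2}\Big\}.
\]
We first prove that $R\le J_2(s)+\Delta$, and then deduce both claims.

\emph{Step 1: The operator $K$ is nearly a projection.} By the filtering equation \cite[Theorem~9.1]{LS}, $\mathrm d\mu_r(\tau)=\mu_r(\tau)(x_\tau-\mu_r(x))\cdot\mathrm d\hat W_r$ for a Brownian motion $\hat W$. This is a form of stochastic localization \cite{Eld}. The measure $\mu_r$ has full support. Put $U=\Ent-J_2$ and, for $0\le r\le s$,
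\[
j(r)\coloneqq\Ent(P)-\E\,U(s-r,\mu_r)=J_1(r)+\E\,J_2(s-r,\mu_r).
\]
Then $j(0)=J_2(s)$ and $j(s)=J_1(s)$. Let $K$ be the operator that Lemma~\ref{lem:Jn} associates with $J_2$ at $(s-r,\mu_r)$, so that $B_U=(1-K)/(1+K)$. By It\^o's formula, the drift of $U(s-r,\mu_r)$ is
\[
\frac12[1-K]_{\mu_r}-\frac12[B_U]_{\mu_r}=\frac12\Big[\frac{K-K^2}{1+K}\Big]_{\mu_r}\ge\frac14[K-K^2]_{\mu_r}\ge0 .
\]
Both $U$ and the drift are bounded, so the local martingale part is a martingale. Hence $j$ is non-increasing, and $\int_0^s\E[K-K^2]_{\mu_r}\dd r\le4(J_2(s)-J_1(s))$. We fix $r\in(0,\delta s)$ such that
\begin{equation}\label{eq:defect}
\E[K-K^2]_{\mu_r}\le\frac4{\delta s}\big(J_2(s)-J_1(s)\big).
\end{equation}

\emph{Step 2: The bound on $R$.} Given $Y_r$, sample $\s'$ so that $(\s,\s')$ is the pair of Lemma~\ref{lem:Jn} at $(s-r,\mu_r)$. Let $\rho$ be the conditional law of $\s$ given $(Y_r,\s')$, and write $\Var_\rho(x)=\rho(|x-\rho(x)|^2)\le V$. By the chain rule and \eqref{eq:J2},
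\[
\E\KL(\rho\,\|\,P)=\cI(\s;Y_r)+\cI(\s;\s'\mid Y_r)=j(r)-\frac{s-r}2\,\E[1-K]_{\mu_r}.
\]
Since $K$ is the conditional expectation given $\s'$, we also have $\E\Var_\rho(x)=\E[1-K^2]_{\mu_r}$. The Gibbs variational principle, with $y=\rho(x)$, gives $R\le\KL(\rho\,\|\,P)+\frac s2\Var_\rho(x)$. Taking expectations and using \eqref{eq:defect}, we get
\[
R\le j(r)+\frac{s-r}2\,\E[K-K^2]_{\mu_r}+\frac r2V\le J_2(s)+\Delta .
\]

\emph{Step 3: The bound on $J_n$.} The expectation in \eqref{eq:JnP} equals $\int(\sum_\tau P(\tau)e^{-|z-\sqrt sx_\tau|^2/2})^n\dd z$ times a constant that depends only on $n$ and $d$. So it does not change if every $x_\tau$ is replaced by $x_\tau-y$. After this replacement, Jensen's inequality bounds it from below by $(\sum_\tau P(\tau)e^{-\frac s2|x_\tau-y|^2})^n$. Thus $J_n(s)\le\frac n{n-1}R$. Since $J_n(s)$ is non-decreasing in $n$, it follows that $J_n(s)\le R$ for all $n\ge1$.

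\emph{Step 4: The partition.} Let $y$ attain the minimum in $R$, and put $w(\tau)=\frac s2|x_\tau-y|^2\in[0,2sV]$. At most $2sV+1$ of the shells $\{i\le w<i+1\}$, $i=0,1,\dots$, are non-empty. So one of them, say $S$, satisfies $P(S)e^{-i}\ge e^{-R}/(2sV+1)$. Hence
\[
-\log P(S)+\max_Sw\le R+1+\log(2sV+1).
\]
Let $\gamma_1,\gamma_2,\dots$ be independent uniform elements of the symmetry group, independent of $\s$. Set $\kappa(\tau)=\min\{i:\tau\in\gamma_iS\}$. By transitivity, $\kappa(\s)$ is geometric with parameter $P(S)$, so its entropy is at most $1-\log P(S)$. Conditioning decreases entropy. We can therefore fix the $\gamma_i$ so that the partition $\cA$ into level sets of $\kappa$ has $\Ent(\cA)\le1-\log P(S)$. Each cell is isometric to a subset of $S$, so $\frac s2v(\cA)\le\max_Sw$.
\end{proof}

\subsection{Properties of Optimal Partitions}

From now on we assume \eqref{eq:seq}. By \eqref{eq:JLambda},
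\[
N^{-1}J_2(s)\to\varphi(s)\coloneqq\frac s2-\ell(s/2),
\]
and statement (c) says that $N^{-1}J_1\to\varphi$ as well. We call a sequence of partitions \emph{optimal at $s$} if
\[
\Ent(\cA)+\frac s2v(\cA)\le N\varphi(s)+o(N).
\]
Suppose that (c) holds. We apply Proposition~\ref{prop:stability} with $\delta$ tending to zero slowly, so that $\Delta=o(N)$. This shows that optimal partitions exist at every $s>0$. Together with Proposition~\ref{prop:mono}, it also shows that
\begin{equation}\label{eq:alln}
N^{-1}J_n(s)\to\varphi(s)\qquad\text{for all }n\ge1 .
\end{equation}

\begin{lemma}\label{lem:optimal}
Assume {\rm(c)}. Let $\ell$ be differentiable at $\lambda>0$, and let $\cA$ be optimal at $s=2\lambda$. Then the following hold.
\begin{enumerate}
\item[\rm(i)] $N^{-1}v(\cA)\to1-\ell'(\lambda)$ and $N^{-1}\Ent(\cA)\to\lambda\ell'(\lambda)-\ell(\lambda)$.
\item[\rm(ii)] $\Ent(\cA\mid Y_s)=o(N)$, and $\cI(\s;Y_r\mid\cA)=\frac r2v(\cA)+o(N)$ for $r\le s$.
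\item[\rm(iii)] Let $r<s$, and let $\tau\in\Sigma$ be conditionally independent of $\s$ given $Y_r$. Then $\E\,C(\s,\tau)\le N\ell'(\lambda)+o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e(r)=\E|\E[x_\s\mid Y_r,\cA]-m_\cA|^2$, a non-decreasing function of $r$. The I--MMSE formula in each cell and the chain rule give
\begin{align}
\cI(\s;Y_r\mid\cA)&=\frac r2v(\cA)-\frac12\int_0^re(a)\dd a,\label{eq:condI}\\
J_1(r)&=\Ent(\cA)-\Ent(\cA\mid Y_r)+\cI(\s;Y_r\mid\cA).\label{eq:chain}
\end{align}
In particular, $J_1(r)\le\Ent(\cA)+\frac r2v(\cA)$ for all $r$. So any limit point of the affine functions $r\mapsto N^{-1}(\Ent(\cA)+\frac r2v(\cA))$ lies above $\varphi$ and touches it at $s$. It must be the tangent line, which proves (i).

Taking $r=s$ in \eqref{eq:condI} and \eqref{eq:chain}, and using optimality, we find
\[
\Ent(\cA\mid Y_s)+\frac12\int_0^se(a)\dd a=o(N).
\]
This proves (ii). It also gives $e(r)=o(N)$ for $r<s$.

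For (iii), Jensen's inequality on the cell $\cA(\s)$ shows that, for every $\tau'\in\Sigma$,
\[
\lambda\,m_\cA\cdot x_{\tau'}\le\Lambda(\lambda)-\log P(\cA(\s)).
\]
Moreover, $\tau$ is conditionally independent of $\s$ given $(Y_r,\cA)$. Therefore
\[
\E\,C(\s,\tau)=\E\big[\E[x_\s\mid Y_r,\cA]\cdot x_\tau\big]\le\frac{\Lambda(\lambda)+\Ent(\cA)}\lambda+\sqrt{Ne(r)} .
\]
By (i), the right-hand side is $N\ell'(\lambda)+o(N)$.
\end{proof}

\subsection{Equivalence of the Four Statements}

Statement (b) is the case $n=0$ of (d). We prove the three remaining implications.

\emph{(b) implies (a).} The quantity $\beta^{-1}\E\log\sum_\s P(\s)e^{\beta H(\s)}$ lies within $\beta^{-1}\log|\Sigma|$ of $\E\max H$. Under (b), after division by $N$, it tends to $\int_0^\beta u^{-2}\varphi(u^2)\dd u$. Since $\log|\Sigma|=O(N)$, we obtain (a) by letting $\beta\to\infty$.

\emph{(a) implies (c).} By \eqref{eq:Lambdabounds}, $0\le J_2(s)\le\min(sN/2,\log|\Sigma|)$. By dominated convergence, the last integral in \eqref{eq:groundJ}, divided by $N$, tends to the limit in (a). So \eqref{eq:groundJ} and (a) imply that
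\[
\int_0^\infty\frac{J_2(u^2)-J_1(u^2)}N\,\frac{\mathrm du}{u^2}\to0 .
\]
The functions $N^{-1}(J_2-J_1)$ are non-negative, and they are uniformly Lipschitz by \eqref{eq:Jderiv}. They therefore tend to zero pointwise, which is (c).

\emph{(c) implies (d).} For $n\ge1$, this follows from \eqref{eq:alln} and \eqref{eq:JLambda}. For $0\le n<1$, the upper bound is Theorem~\ref{thm:moments}. For the lower bound we vary the strength of a planted configuration, as in \cite{Zad,PZ}.

Regard $Z_t$ as a function of $g$, put $\beta=\sqrt{2t}$, and set
\[
f(u)\coloneqq\E\log Z_t(g+u\beta x_\s),\qquad0\le u\le1 .
\]
The vector $g+u\beta x_\s$ has density $Z_{tu^2}$ with respect to the standard Gaussian measure. Hence its relative entropy is $\Lambda_1(tu^2)$, and $f(1)=\Lambda_1(t)$. The Gibbs variational principle gives
\[
\Gamma(n,t)\ge f(n)-\frac{\Lambda_1(tn^2)}n=\Lambda_1(t)-\frac{\Lambda_1(tn^2)}n-\int_n^1f'(u)\dd u .
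\]
For $n=0$, the terms divided by $n$ are omitted, here and below.

We have $f'(u)=2t\,\E\,C(\s,\tau)$, where $\tau$ is sampled from the Gibbs measure with field $g+u\beta x_\s$. This field can be realized as a multiple of $Y_{2tu^2}$. So Lemma~\ref{lem:optimal}(iii) applies with any point of differentiability $\lambda>tu^2$. Letting $\lambda\downarrow tu^2$, we get $\limsup N^{-1}f'(u)\le2t\,\ell'(tu^2)$ for almost every $u$. Since $f'\le2tN$, Fatou's lemma and (c) give
\[
\liminf_{N\to\infty}\frac{\Gamma(n,t)}N\ge\ell(t)-\frac{\ell(tn^2)}n-2t\int_n^1\ell'(tu^2)\dd u=-\int_n^1\ell(tu^2)\frac{\mathrm du}{u^2}.
\]
The last step is an integration by parts. This proves (d).

\subsection{The Hierarchy}

Assume (c). Let $s_j=2\lambda_j$, and let $\cA_j$ be optimal at $s_j$.

\emph{Step 1: The partitions are nearly nested.} Let $i<j$ and $\eta=\Ent(\cA_i\mid\cA_j)$. By the chain rule,
\[
\psi(r)\coloneqq\cI(\s;Y_r\mid\cA_i,\cA_j)=\cI(\s;Y_r\mid\cA_j)-\eta+\Ent(\cA_i\mid\cA_j,Y_r).
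\]
For $r\in[s_i,s_j]$, the last term is at most $\Ent(\cA_i\mid Y_{s_i})$. So Lemma~\ref{lem:optimal}(ii), applied to both partitions, gives
\[
\psi(r)=\frac r2v(\cA_j)-\eta+o(N),\qquad r\in[s_i,s_j].
\]
On the other hand, $\psi$ is concave with $\psi(0)=0$, by \eqref{eq:condI} for the common refinement of $\cA_i$ and $\cA_j$. Hence $\psi(s_i)/s_i\ge\psi(s_j)/s_j$. This forces $\eta\,(s_i^{-1}-s_j^{-1})\le o(N)$, and so $\eta=o(N)$.

Let $\cB_j$ be the common refinement of $\cA_1,\dots,\cA_j$. These partitions are nested. We have just shown that $\Ent(\cB_j)\le\Ent(\cA_j)+o(N)$, and clearly $v(\cB_j)\le v(\cA_j)$. So $\cB_j$ is optimal at $s_j$.

\emph{Step 2: Overlaps and volumes.} Fix $j$, and write $\cB=\cB_j$ and $\lambda=\lambda_j$. Let $Q$ be the law of the pair $(\s,\tau)$ in the theorem, and define the probability measure
\[
Q_\lambda(\s,\tau)\coloneqq P(\s)P(\tau)\,e^{\lambda C(\s,\tau)-\Lambda(\lambda)}.
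\]
On the support of $Q$,
\begin{equation}\label{eq:density}
\log\frac{Q(\s,\tau)}{Q_\lambda(\s,\tau)}=-\log P(\cB(\s))-\lambda C(\s,\tau)+\Lambda(\lambda).
\end{equation}
The mean of $C$ under $Q$ is $\E|m_\cB|^2=N-v(\cB)$. By optimality,
\[
\KL(Q\,\|\,Q_\lambda)=\Ent(\cB)+\lambda v(\cB)-J_2(2\lambda)=o(N).
\]
Let $\eps>0$ and $E=\{|C/N-\ell'(\lambda)|>\eps\}$. Under $Q_\lambda$, the logarithmic moment generating function of $C$ is $\theta\mapsto\Lambda(\lambda+\theta)-\Lambda(\lambda)$. Since $\ell$ is differentiable at $\lambda$, Chernoff's bound gives $Q_\lambda(E)\le e^{-cN}$ for some $c>0$ and all large $N$. The entropy inequality then gives
\[
Q(E)\le\frac{\KL(Q\,\|\,Q_\lambda)+\log2}{cN}\to0 .
\]
This is the first limit in \eqref{eq:tree}. Finally, $\E_Q|\log(Q/Q_\lambda)|\le\KL(Q\,\|\,Q_\lambda)+2/e=o(N)$. So the second limit follows from the first and \eqref{eq:density}. The proof of Theorem~\ref{thm:rigidity} is complete.\qed

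\section{Outlook}\label{sec:outlook}

\subsection{The Weak Correlation Regime beyond Trees}

A CREM is in the weak correlation regime exactly when $\ell(\lambda)=(\lambda-\log2)_+$. It then has the free energy of the REM, whatever its covariance function. This universality does not extend to all transitive models.

\begin{proposition}\label{prop:example}
There is a sequence of transitive kernels that satisfies \eqref{eq:seq} with $|\Sigma_N|=2^N$ and $\ell(\lambda)=(\lambda-\log2)_+$, and for which statements {\rm(a)--(d)} of Theorem~\ref{thm:rigidity} fail.
\end{proposition}

\begin{proof}
Let $k=\lfloor N\log_2(8/5)\rfloor$, and let $|\cdot|$ denote the Hamming weight. For a uniformly random linear map $c\colon\mathbb F_2^k\to\mathbb F_2^N$, the mean of $\sum_w4^{-|c(w)|}$ is $1+(2^k-1)(5/8)^N\le2$. Fix a map $c$ for which the sum is at most $2$. On $\Sigma_N=\mathbb F_2^{N-k}\times\mathbb F_2^k$, define
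\[
C\big((i,w),(i',w')\big)=\one_{i=i'}\,\big(N-2|c(w-w')|\big).
\]
This is the Gram matrix of $2^{N-k}$ mutually orthogonal copies of a family of vectors in $\{-1,1\}^N$. It is invariant under translations.

We have $e^{\Lambda(\log2)}\le\sum_w4^{-|c(w)|}+1\le3$. Since $\Lambda$ is non-decreasing and $N$-Lipschitz, \eqref{eq:Lambdabounds} gives $\ell(\lambda)=(\lambda-\log2)_+$.

Now apply \eqref{eq:chain} to the partition according to $i$. Within each cell, the mutual information is at most the capacity $\frac N2\log(1+s)$ of an $N$-dimensional Gaussian channel. Thus $J_1(s)\le(N-k)\log2+\frac N2\log(1+s)$. Taking $s=2\log2$ in \eqref{eq:JLambda}, we obtain
\[
\liminf_{N\to\infty}\frac{\Lambda_1(\log2)}N\ge\log\frac85-\frac12\log(1+2\log2)>0=\ell(\log 2),
\]
because $1+2\log2<2.4<(8/5)^2$. So (c) fails.
\end{proof}

In this example \eqref{eq:tree} holds, with the trivial partition for $\lambda<\log2$ and the partition into points for $\lambda>\log2$. The hierarchy of Theorem~\ref{thm:rigidity} is therefore necessary for equality, but not sufficient.

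\subsection{Open Questions}

Theorem~\ref{thm:main} identifies, to leading order, the largest value of $\E\log Z_t$ that a pair function allows. We do not know the smallest value. We also do not know whether statements (a)--(d) force asymptotic equality in \eqref{eq:main} for $D=C$ and every $\q$. Statement (d) gives this when $t+\q$ is constant, or jumps once from zero.

Propositions~\ref{prop:mono} and~\ref{prop:cascade} hold for arbitrary kernels and arbitrary $\mu$. Transitivity was used to express $J_2$ through the pair function, and in Section~\ref{sec:rigidity}. It would be interesting to find the form that rigidity takes for models with external fields and for directed polymers.

\begin{thebibliography}{99}
\small

\bibitem{AHK} A.~Alban, F.-H.~Ho and J.~Ko. The free energy of an enriched continuous random energy model in the weak correlation regime. arXiv:2508.17313, 2025.

\bibitem{BoK} E.~Bolthausen and N.~Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16, 2006.

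\bibitem{BK} A.~Bovier and I.~Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40, 2004.

\bibitem{CCP} D.~Capocaccia, M.~Cassandro and P.~Picco. On the existence of thermodynamics for the generalized random energy model. \emph{J. Stat. Phys.} 46, 1987.

\bibitem{Cha} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem{CDD} S.~Chatterjee, A.~Dembo and J.~Ding. On level sets of Gaussian fields. Preprint, 2013.

\bibitem{CHI} H.-B.~Chen, F.-H.~Ho and V.~Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

\bibitem{CIM} H.-B.~Chen, V.~Issa and J.-C.~Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

\bibitem{Csi} I.~Csisz\'ar. Generalized cutoff rates and R\'enyi's information measures. \emph{IEEE Trans. Inform. Theory} 41, 1995.

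\bibitem{D85} B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, 1985.

\bibitem{DG86} B.~Derrida and E.~Gardner. Solution of the generalised random energy model. \emph{J. Phys. C} 19, 1986.

\bibitem{DM} T.~Dominguez and J.-C.~Mourrat. \emph{Statistical Mechanics of Mean-Field Disordered Systems: a Hamilton--Jacobi Approach}. EMS Press, 2024.

\bibitem{Eld} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{Fer} X.~Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. \emph{Lecture Notes in Math.} 480, Springer, 1975.

\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{IE} \emph{Information, estimation and the sub-Gaussian comparison theorem}. Preprint, arXiv:2612.31552.

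\bibitem{IM} \emph{Integrated minimum mean-square error and entropic optimal transport}. Preprint, arXiv:2612.49174.

\bibitem{LS} R.~S.~Liptser and A.~N.~Shiryaev. \emph{Statistics of Random Processes I}. Second edition, Springer, 2001.

\bibitem{Liu1} J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

\bibitem{Liu2} J.~Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

\bibitem{Mou} J.-C.~Mourrat. The Parisi formula is a Hamilton--Jacobi equation in Wasserstein space. \emph{Canad. J. Math.} 74, 2022.

\bibitem{NWZ} J.~Niles-Weed and I.~Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{Pan} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177, 2013.

\bibitem{PZ} R.~Pathak and N.~Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

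\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Sam} A.~Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem{Tal} M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.

\bibitem{Zad} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
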